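# A note on singular vector recovery in sparse multivariate regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced-rank regression with a sparse singular value decomposition (RSSVD), as extended to unknown rank by Chen and Chan, penalizes the unit-rank layers of a coefficient matrix without requiring them to be orthogonal. We ask when the fitted layers estimate the singular value decomposition (SVD). For any data and any tuning, a strict local minimizer with $s$ layers and rank $s$ has at least $\lfloor s^2/2\rfloor$ zero loadings on the variables that it selects. The published oracle property therefore cannot hold in general, and it fails in row-sparse models. We replace it by a necessary and sufficient condition. We also show that global minimizers select the rank consistently, and identify the decompositions that they approach. The usual algorithm inherits the SVD from its starting value, and we find the rate at which it drifts away. One added term makes every global minimizer selection consistent and asymptotically normal for every sparsity pattern.

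**Keywords:** Adaptive lasso; identifiability; oracle property; reduced-rank regression; singular value decomposition

## 1. Introduction

A sparse reduced-rank regression is usually asked two questions: (I) how many latent pathways link the predictors to the responses, and (II) which variables belong to each pathway. The first concerns the coefficient matrix alone. The second concerns a particular decomposition of that matrix into unit-rank layers, and the SVD is singled out among such decompositions by orthogonality.

The RSSVD method of Chen et al. (2012) puts an adaptive lasso penalty (Zou 2006) on each layer and drops orthogonality. Chen and Chan (2016) allowed redundant layers and stated that the method answers both (I) and (II) correctly in large samples. Later theory has taken other routes. Mishra et al. (2017) and Chen et al. (2020) analyzed sequential or one-pass extraction of layers. Uematsu et al. (2019) restored exact orthogonality and bounded the error of a minimizer near an initial estimate. To our knowledge, none of this work asks why a criterion without orthogonality should prefer the SVD. It need not, as the identity

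$$\begin{pmatrix}2&2\\2&2\end{pmatrix}+\begin{pmatrix}1&-1\\-1&1\end{pmatrix}=\begin{pmatrix}3&1\\1&1/3\end{pmatrix}+\begin{pmatrix}0&0\\0&8/3\end{pmatrix}$$

shows. The left side is an SVD, and its limiting adaptive weights are constant within each layer. The right side has the same fit and two thirds of the penalty in each layer.

The closest results concern identification of exact factorizations. The classical rule in oblique factor analysis prescribes $s(s-1)$ zeros for $s$ factors (Anderson and Rubin 1956). For nonnegative factorizations, Laurberg et al. (2008) gave a pairwise support condition, and Krone and Kubjas (2021) showed that infinitesimal rigidity requires $s^2-s+1$ zeros. Zheng et al. (2021) studied uniqueness under support constraints, and Gribonval and Schnass (2010) studied when a dictionary locally minimizes the $l_1$ norm of its coefficients. These results do not settle our question, because RSSVD can recover a decomposition that its zeros do not identify.

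We give a finite-sample lower bound on the number of zeros that the criterion produces, and an exact condition for the oracle property. Together they show that the published answer to (II) needs a further hypothesis, which two of the four simulation models of Chen and Chan (2016) violate. Their answer to (I) is correct, and we extend it to global minimizers. We then analyze their algorithm and correct the criterion.

## 2. Sparse SVD setup and the RSSVD criterion

Consider the model

$$Y=XC+E,\qquad C=UDV^\top=\sum_{k=1}^{r^*}C_k,\qquad C_k=d_ku_kv_k^\top. \tag{1}$$

Here $X$ is $n\times p$ and $Y$ is $n\times q$, with $p$ and $q$ fixed. The matrices $U$ and $V$ have orthonormal columns, and $d_1>\dots>d_{r^*}>0$. Let $\mathcal A_k$ and $\mathcal B_k$ be the supports of $u_k$ and $v_k$. Given an upper bound $r\ge r^*$, set $C_k=0$ and $\mathcal A_k=\mathcal B_k=\emptyset$ for $r^*<k\le r$.

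A *layer sequence* is a tuple $L=(L_1,\dots,L_r)$ of $p\times q$ matrices of rank at most one. The criterion of Chen and Chan (2016) is

$$Q_n(L)=\frac12\Big\|Y-X\sum_{k=1}^rL_k\Big\|_F^2+\sum_{k=1}^r\lambda_k\big\||\tilde C_k|^{-\gamma}\circ L_k\big\|_1. \tag{2}$$

Absolute values, powers, the product $\circ$ and the norm $\|\cdot\|_1$ are entrywise, and $\infty\cdot0=0$. We call the initial layer sequence $(\tilde C_k)$ *admissible* if $\tilde C_k-C_k=O_p(n^{-1/2})$ for all $k\le r$. The SVD layers of the rank-$r$ least squares estimator are admissible (Chen and Chan 2016, Lemma 3.2.1).

Given a set of nonzero layers, collect their left factors as the columns of one matrix and their right factors as the columns of another. Delete the rows that are entirely zero. We call the remaining zeros *internal*. Each records a variable that is used by some of these pathways and excluded from another.

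Two layers are *nested* if the left support of the first lies in that of the second, and the right support of the second lies in that of the first. In particular, layers with equal supports are nested.

## 3. Recovery of the layers

### 3.1. Zeros forced by the criterion

Our first result involves no statistical assumptions. Proofs are collected in the appendix.

**Theorem 3.1.1.** *Consider a criterion $f(\sum_kL_k)+\sum_k\phi_k(|L_k|)$, where $f$ is arbitrary and each $\phi_k$ is concave on the nonnegative matrices. Let $\hat L$ be a strict local minimizer, or a global minimizer with the fewest nonzero entries. Then any $s$ layers of $\hat L$ whose sum has rank $s$ have at least $\lfloor s^2/2\rfloor$ internal zeros, and no two of them are nested.*

The theorem covers (2) for all data, weights and tuning parameters. It also covers an ordinary lasso penalty on both factor matrices, which after optimal rescaling is a multiple of $\sum_k\|L_k\|_1^{1/2}$. Such fits report that the pathways involve different variables even when they all involve the same ones.

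### 3.2. Theoretical properties

From now on the initial estimator is admissible, and the following conditions are used.

**C1.** $\Gamma_n=X^\top X/n\to_p\Gamma$, a positive-definite matrix.

**C2.** $Z_n=X^\top E/\sqrt n\to_dZ$, where $\mathrm{vec}(Z)$ is centered normal with nonsingular covariance.

**C3.** $\gamma\ge1$ and $\lambda_k=\ell_k\lambda_n$ for constants $\ell_k>0$, where $\lambda_n/\sqrt n\to0$ and $\lambda_nn^{(\gamma-1)/2}\to\infty$.

Under the usual moment and nondegeneracy assumptions, C1 and C2 cover independent data and stationary ergodic series with martingale difference errors. The rates in C3 are those of Chen and Chan (2016).

Let $\Theta$ be the linear space of pairs $\theta=(A,B)\in\mathbb R^{p\times r^*}\times\mathbb R^{q\times r^*}$ whose columns satisfy $\mathrm{supp}(a_k)\subseteq\mathcal A_k$, $\mathrm{supp}(b_k)\subseteq\mathcal B_k$ and $b_k^\top v_k=0$. Near the SVD, the layer sequences with the true supports are smoothly parametrized by

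$$L_k(\theta)=(d_ku_k+a_k)(v_k+b_k/d_k)^\top=C_k+J_k\theta+K_k(\theta,\theta),\qquad k\le r^*,$$

where

$$J_k\theta=a_kv_k^\top+u_kb_k^\top,\qquad K_k(\theta,\theta')=\frac{a_kb_k'^\top+a_k'b_k^\top}{2d_k}.$$

Put $J=\sum_kJ_k$ and $K=\sum_kK_k$, so that $\Phi(\theta)=J\theta+K(\theta,\theta)$ is the change in the coefficient matrix. Let $\mathcal T$ and $\mathcal W$ be the range and kernel of $J$. Solving $AV^\top+UB^\top=0$ shows that $\mathcal W$ consists of the pairs $(U\Omega,-V\Omega^\top)$, where $\Omega$ has zero diagonal and

$$(U\Omega)_{ik}=0\quad(i\notin\mathcal A_k),\qquad(V\Omega^\top)_{jk}=0\quad(j\notin\mathcal B_k). \tag{3}$$

Only internal zeros give nontrivial equations. The solutions are the equality version of the infinitesimal motions of Krone and Kubjas (2021).

Let $S_k=\ell_k\,\mathrm{sgn}(C_k)\circ|C_k|^{-\gamma}$ on $\mathcal A_k\times\mathcal B_k$, with zeros elsewhere. With the trace inner product, define $g(\theta)=\sum_k\langle S_k,J_k\theta\rangle$. On $\mathcal W$,

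$$g(\theta)=\sum_{k\ne l}\Omega_{kl}\,u_k^\top(S_l-S_k)v_l. \tag{4}$$

The following conditions can be checked by linear algebra.

**O1.** $g$ vanishes on $\mathcal W$. Equivalently, $g(\theta)=\langle G,J\theta\rangle$ on $\Theta$ for some matrix $G$.

**O2.** $K(\theta,\theta')\in\mathcal T$ for all $\theta\in\mathcal W$ and $\theta'\in\Theta$.

**O3.** $h(\theta)=\sum_k\langle S_k-G,K_k(\theta,\theta)\rangle>0$ for all nonzero $\theta\in\mathcal W$.

Under O2, the form $h$ on $\mathcal W$ does not depend on the choice of $G$. Conditions O1 and O3 say that the penalty has zero slope and positive curvature in the directions that the fit cannot detect. Condition O2 prevents the noise from favoring one of these directions.

We say that the *oracle property* holds if there is an estimator $\hat L$ with $\hat L_k-C_k=O_p(n^{-1/2})$ for all $k\le r$ that, with probability tending to one, is a local minimizer of $Q_n$ with the true supports. The minimizer need not be strict or global.

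**Theorem 3.2.1.** *Suppose that C1–C3 hold, and that either $\lambda_n\to\infty$ or the derivative of $\Phi$ has constant rank near $0$.*

a. *The oracle property holds for every admissible initial estimator if and only if O1–O3 hold.*

b. *If it holds for even one admissible initial estimator, then O1 and O2 hold and $h\ge0$ on $\mathcal W$.*

c. *Under O1–O3, the local minimizer can be taken to be strict. Its layers are asymptotically normal with zero mean error if $\mathcal W=\{0\}$, or if $Z_n$ and $\sqrt n(\tilde C_k-C_k)$, $k\le r^*$, have a joint centered normal limit.*

If $\mathcal W=\{0\}$, the constant rank condition and O1–O3 hold automatically.

**Corollary 3.2.1.** *Under the assumptions of Theorem 3.2.1:*

a. *O1–O3 require that no two true layers be nested and that any $s$ true layers have at least $\lfloor s^2/2\rfloor$ internal zeros.*

b. *For $r^*=2$, O1–O3 hold if and only if the two layers are not nested in either order.*

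c. *The oracle property holds after every fixed positive rescaling of the rows of the weight matrices if and only if $\mathcal W=\{0\}$. The least number of internal zeros for which this can occur is $r^*(r^*-1)$.*

Chen and Chan (2016, Theorems 3.2.1 and 3.2.2) impose none of these conditions. Their proof holds $r$ rows of the right factor matrix at their true values. That normalization is harmless for a function of the coefficient matrix, but the penalty depends on the decomposition. Fixing those rows uses the unknown $V$ to exclude the directions in $\mathcal W$. A minimizer over the restricted set need not be a local minimizer of (2).

We next describe what the criterion estimates in general. Let $\mathcal F$ be the set of layer sequences that sum to $C$ and have $L_k$ supported in $\mathcal A_k\times\mathcal B_k$ for each $k$. Let $\mathcal F_0$ be the nonempty compact set of minimizers of $P(L)=\sum_k\|S_k\circ L_k\|_1$ over $\mathcal F$.

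**Theorem 3.2.2.** *Suppose that C1–C3 hold, and let $\hat L$ be any global minimizer of $Q_n$.*

a. *$\sum_k\hat L_k\to_pC$. With probability tending to one, exactly $r^*$ layers are nonzero, their sum has rank $r^*$, and each $\hat L_k$ vanishes outside $\mathcal A_k\times\mathcal B_k$.*

b. *If $\lambda_n\to\infty$, the distance from $\hat L$ to $\mathcal F_0$ tends to zero in probability.*

Rank reduction thus succeeds for every sparsity pattern, and the only selection errors that persist are false negatives.

### 3.3. Computation

The iterative exclusive extraction algorithm of Chen and Chan (2016) starts from $(\tilde C_k)$ and repeats a sweep of two steps.

1. In parallel, replace each layer by a minimizer of $Q_n$ with the other layers held fixed, and discard zero layers.
2. Minimize $Q_n$ over nonnegative rescalings of the layers.

We hold the weights and tuning parameters fixed and take each subproblem to be solved exactly. Equip $\mathcal T$ with the inner product $\langle M,\Gamma M'\rangle$. Let $\mathcal P_k$ be the orthogonal projection onto the range of $J_k$, and let $\mathcal P_0$ be that onto the span of $C_1,\dots,C_{r^*}$. The linear stability condition for a sweep is:

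**C4.** The operator $(I-\mathcal P_0)(I-\sum_{k=1}^{r^*}\mathcal P_k)$ on $\mathcal T$ has spectral radius less than one.

For example, C4 holds when $r^*=2$ and $u_1^\top\Gamma u_2\ne0$. The eigenvalues then lie in $[-1,1)$. An eigenvalue $-1$ would require a nonzero combination of $u_1v_2^\top$ and $u_2v_1^\top$ orthogonal to both layers in this inner product, and there is none.

**Theorem 3.3.1.** *Suppose that C1–C3 hold.*

a. *After any fixed number $t\ge1$ of sweeps, the output has the true supports with probability tending to one. It equals $L(\theta^{[t]})$ with $\theta^{[t]}=O_p(n^{-1/2})$.*

b. *Under C4, there are $\nu_n=O_p(1)$ and a nonrandom $\delta\in\mathcal W$ with the following property. If $t_n\to\infty$, $t_n=o(\sqrt n)$ and $t_n\lambda_n/\sqrt n\to\tau<\infty$, then the supports after $t_n$ sweeps are correct with probability tending to one, and*

$$\sqrt n\,\theta^{[t_n]}=\nu_n-\tau\delta+o_p(1).$$

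*Moreover, $\delta\ne0$ if and only if O1 fails. For the unrestricted least squares start, $\nu_n$ has a centered normal limit.*

The one-step case of (a) is due to Chen (2011). Suppose that C4 holds, O1 fails and $\lambda_n\to\infty$. By (b), the bias then reaches the size of the standard error after order $\sqrt n/\lambda_n$ sweeps. Since $J\delta=0$, a stopping rule based on the fitted coefficient matrix does not detect this drift to first order.

### 3.4. A corrected criterion

Orthogonality can be restored through a quadratic penalty. Let $\Xi(L)=(L_k^\top L_l,\ L_kL_l^\top)_{k<l}$, and define

$$Q_n^\perp(L)=Q_n(L)+\mu_n\|\Xi(L)\|^2, \tag{5}$$

where the norm is Euclidean. The added term is a convex quadratic in each single layer, so updating one left or right factor remains a lasso problem.

Let $\Theta_0\subseteq\Theta$ be the kernel of the derivative of $\Xi(L(\theta))$ at $0$. It is given by

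$$\frac{a_k^\top u_l}{d_k}+\frac{u_k^\top a_l}{d_l}=0,\qquad\frac{b_k^\top v_l}{d_k}+\frac{v_k^\top b_l}{d_l}=0\qquad(k\ne l). \tag{6}$$

**Theorem 3.4.1.** *Suppose that C1–C3 hold, $\mu_n/n\to\infty$, $\mu_n/n^2\to0$ and $\mu_n(1+\lambda_n)=o(\lambda_n^2n^\gamma)$. With probability tending to one, every global minimizer of (5) has the true rank and supports. After relabeling layers with identical supports, it equals $L(\hat\theta)$, where*

$$\sqrt n\,\hat\theta\to_d\ \underset{\theta\in\Theta_0}{\arg\min}\ \Big\{\tfrac12\langle J\theta,\Gamma J\theta\rangle-\langle Z,J\theta\rangle\Big\}.$$

*The minimizer on the right is unique and centered normal.*

Suitable $\mu_n$ always exist under C3. One choice is $\gamma=2$, $\lambda_n=1$ and $\mu_n=n^{3/2}$. The limit is the least squares estimator in the linearized model with known rank, supports and orthogonality.

## 4. Examples

**The models of Chen and Chan.** In their Models I and II, the left singular vectors have disjoint supports. Then (3) forces $\Omega=0$, and the oracle property holds.

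Models III and IV are row sparse, as in Chen and Huang (2012), with Gaussian factors and $r^*=3$. Almost surely there are no internal zeros. By Theorems 3.1.1 and 3.2.2(a), with probability tending to one, a sparsest global minimizer sets at least four of the 60 nonzero singular vector entries to zero. It is therefore inconsistent for the layers.

No other local minimizer has the oracle property in these models. With no internal zeros, $\Phi$ has constant rank near $0$. Let $s_k$ and $t_k$ be obtained by applying $x\mapsto\mathrm{sgn}(x)|x|^{-\gamma}$ to the nonzero entries of $u_k$ and $v_k$. The coefficient of $\Omega_{12}$ in (4) is

$$\ell_2d_2^{-\gamma}(s_2^\top u_1)(t_2^\top v_2)-\ell_1d_1^{-\gamma}(s_1^\top u_1)(t_1^\top v_2).$$

By rotational invariance, $s_2^\top u_1\ne0$ almost surely. The singular values have a density and are independent of the singular vectors. Hence O1 fails almost surely, and Theorem 3.2.1(b) applies to every tuning sequence in C3.

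**Recovery without identification.** Take $\gamma=2$ and $C=FF^\top$, where $F=(f_1,f_2,f_3)$ has the nine rows

$$(0,1,-1),\quad(-1,1,0),\quad(1,1,1),\quad(\tfrac12,\pm\tfrac32,2),\quad(2,\pm\tfrac32,\tfrac12),\quad(2,\pm\tfrac32,-\tfrac54).$$

The columns are orthogonal, with squared norms $18.5$, $16.5$ and $13.625$. Thus $C_k=f_kf_k^\top$, and there are four internal zeros.

Nearby decompositions of $C$ have factors $F(I+M)$ and $F\bar M^\top$, where $M$ has zero diagonal and $\bar M=(I+M)^{-1}$. To first order, the zeros require

$$M_{12}=M_{13}=M_{23}=a,\qquad M_{21}=M_{31}=M_{32}=b.$$

The four equations are independent and remain so nearby. Hence $\Phi$ has constant rank, and a two-parameter family of decompositions has the true supports.

Now let $s_k=\mathrm{sgn}(f_k)\circ|f_k|^{-2}$ on the support of $f_k$. Then $s_k^\top f_l=0$ if exactly one of $k,l$ equals 2, while

$$\beta_1=\frac{s_1^\top f_3}{s_1^\top f_1}=\frac{133}{64},\qquad\beta_3=\frac{s_3^\top f_1}{s_3^\top f_3}=\frac{1469}{860}.$$

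With $\pi_k=\ell_k(s_k^\top f_k)^2$, the limiting penalty on this family is

$$\pi_1(1+\beta_1M_{31})(\bar M_{11}+\beta_1\bar M_{13})+\pi_2\bar M_{22}+\pi_3(1+\beta_3M_{13})(\bar M_{33}+\beta_3\bar M_{31}).$$

Choose the $\ell_k$ so that $\pi_1=1/\beta_1$, $\pi_3=1/\beta_3$ and $\pi_2=(\beta_1+\beta_3)/2-\pi_1-\pi_3>0$. The term linear in $M$ vanishes identically, and the quadratic term is

$$a^2+b^2+\{2(\pi_1+\pi_2+\pi_3)-\beta_1-\beta_3\}ab=a^2+b^2.$$

So O1–O3 hold with four zeros, fewer than the classical six. Together with Corollary 3.2.1(c), this shows that the bound $\lfloor s^2/2\rfloor$ is attained for $s=2$ and $s=3$.

**Failure of O2.** Let $U=V$ consist of the last three columns of the skew-symmetric orthogonal matrix

$$N=\frac1{\sqrt3}\begin{pmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{pmatrix}.$$

There are six internal zeros and no nested pair. Since $S_k$ is proportional to $C_k$, (4) gives O1. With $e_i$ denoting the coordinate vectors, $N^\top u_k=e_{k+1}=-Nv_k$, so $N\perp\mathcal T$.

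Let $\theta\in\mathcal W$ correspond to the $\Omega$ with all off-diagonal entries equal to one. Let $\theta'$ have $a_1'=e_3$ and all other columns zero. Then $\langle N,K(\theta,\theta')\rangle=1/(2d_1)$, so O2 fails. The oracle property therefore fails whenever $\lambda_n\to\infty$.

## 5. Discussion

Dropping orthogonality leaves rank selection intact, but it can change the pathways being estimated. For two layers, the supports alone decide whether this happens. For more layers, the condition $\mathcal W=\{0\}$ is the practical one, since recovery without it depends on an exact balance of the weights. Criterion (5) needs no such condition.

Some questions remain open. For $s\ge4$, the least number of internal zeros compatible with O1–O3 lies between $\lfloor s^2/2\rfloor$ and $s(s-1)$, and we have not determined it. Theorem 3.2.1 does not cover bounded $\lambda_n$ where the rank of the derivative of $\Phi$ varies. Data-driven tuning and growing dimensions are covered only by Theorem 3.1.1. Finally, (5) is nonconvex, and we have not shown that alternating lasso steps reach its global minimum.

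## Appendix: Proofs

Statements about random quantities are understood to hold with probability tending to one. The local expansions follow Knight and Fu (2000) and Zou (2006). The change of coordinates in the proof of Theorem 3.2.1 is the standard Lyapunov–Schmidt reduction.

**Proof of Theorem 3.1.1.** Write the $s$ layers as $x_ky_k^\top$ and split their indices into sets $\mathcal I$ and $\mathcal J$. For $\Omega\in\mathbb R^{\mathcal I\times\mathcal J}$, make the replacements

$$x_l\mapsto x_l+\tau\sum_{k\in\mathcal I}\Omega_{kl}x_k\quad(l\in\mathcal J),\qquad y_k\mapsto y_k-\tau\sum_{l\in\mathcal J}\Omega_{kl}y_l\quad(k\in\mathcal I). \tag{7}$$

The sum of the layers is unchanged. Only one factor of each layer moves, so each layer is affine in $\tau$. If $\Omega\ne0$, some layer is nonconstant, because the $x_k$ are linearly independent.

Suppose that a nonzero $\Omega$ preserves all zeros. Let $\tau_1$ be the least $|\tau|$ at which a nonzero entry of a layer vanishes. The criterion is concave on $[-\tau_1,\tau_1]$, so $0$ is not a strict local minimum. If $0$ is a global minimum, the criterion is constant on this interval, and one endpoint is a sparser global minimizer. Both cases contradict the hypothesis. Infinite weights cause no difficulty, since their entries stay zero.

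For a nested pair, (7) preserves all zeros with $\mathcal I$ and $\mathcal J$ singletons. This excludes nested pairs.

In general, let $z_x(\mathcal J)$ and $z_y(\mathcal I)$ count the internal zeros in the indicated left and right factors. Preserving the zeros imposes that many homogeneous linear equations on $\Omega$. Hence

$$z_x(\mathcal J)+z_y(\mathcal I)\ge|\mathcal I||\mathcal J|.$$

Exchange $\mathcal I$ and $\mathcal J$, add the two inequalities, and take $|\mathcal I|=\lfloor s/2\rfloor$. The number of internal zeros is at least $2\lfloor s^2/4\rfloor=\lfloor s^2/2\rfloor$. ∎

**A truncation inequality.** Let $L^\circ$ be obtained from $L$ by setting the entries of each $L_k$ outside $\mathcal A_k\times\mathcal B_k$ to zero. This is again a layer sequence. Put $e(L)=\sum_k\|L_k-L_k^\circ\|_1$. The gradient of the squared error term with respect to the coefficient matrix is

$$R(L)=n\Gamma_n\Big(\sum_kL_k-C\Big)-\sqrt nZ_n.$$

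Let $m_n$ be the smallest entry of any $\lambda_k|\tilde C_k|^{-\gamma}$ outside $\mathcal A_k\times\mathcal B_k$. Admissibility gives $\lambda_nn^{\gamma/2}/m_n=O_p(1)$. By C3,

$$n(1+\lambda_n)=o(\lambda_n^2n^\gamma),\qquad\text{and hence}\qquad n(1+\lambda_n)=o_p(m_n^2). \tag{8}$$

The squared error is convex and the penalty is additive over entries, so

$$Q_n(L)\ge Q_n(L^\circ)+\{m_n-\|R(L^\circ)\|_\infty\}\,e(L), \tag{9}$$

where $\|\cdot\|_\infty$ is the largest absolute entry.

**Proof of Theorem 3.2.1.**

*Coordinates.* Let $\Pi$ denote Euclidean projection. Set $x=\Pi_{\mathcal T}\Phi(\theta)$ and $y=\Pi_{\mathcal W}\theta$. By the inverse function theorem, these are smooth coordinates near $0$, and

$$\Phi=x+\psi(x,y),\qquad\psi=\Pi_{\mathcal T^\perp}K(\theta,\theta).$$

Subscripts $x$ and $y$ denote derivatives, and a star denotes an adjoint. The map $\psi$ and its first derivatives vanish at $0$. Condition O2 is equivalent to $\psi_{xy}(0)=\psi_{yy}(0)=0$. In the constant rank case, $\psi_y$ vanishes identically near $0$.

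Near $0$ the penalty is $\lambda_nP_n$, where $P_n=\sum_k\langle S_{k,n},L_k\rangle$. Here $S_{k,n}$ is defined like $S_k$ but with the weights $|\tilde C_k|^{-\gamma}$, so $S_{k,n}=S_k+O_p(n^{-1/2})$. The limit $P$ satisfies $P_y(0)=g|_{\mathcal W}$.

Under O1 and O2, the curve $\theta(0,sy)=sy+s^2\theta_2+O(s^3)$ satisfies $J\theta_2=-K(y,y)$. Therefore $P(0,sy)=P(0)+s^2h(y)+O(s^3)$, that is, $P_{yy}(0)[y,y]=2h(y)$.

Let $\Psi$ be $Q_n$ in these coordinates. Then

$$\Psi_y=\psi_y^*R+\lambda_nP_{n,y},\qquad\Psi_{yy}=n\psi_y^*\Gamma_n\psi_y+\langle R,\psi_{yy}\rangle+\lambda_nP_{n,yy}. \tag{10}$$

Write $(x,y)=(\xi,\zeta)/\sqrt n$. Uniformly for bounded $(\xi,\zeta)$,

$$\frac R{\sqrt n}=\Gamma\xi-Z_n+o_p(1),\qquad\frac{\Psi_x}{\sqrt n}=\Pi_{\mathcal T}(\Gamma\xi-Z_n)+o_p(1),\qquad\frac{\Psi_{xx}}n=\Pi_{\mathcal T}\Gamma|_{\mathcal T}+o_p(1). \tag{11}$$

Let $\xi_n\in\mathcal T$ solve $\Pi_{\mathcal T}(\Gamma\xi_n-Z_n)=0$, and put $\eta_n=Z_n-\Gamma\xi_n\in\mathcal T^\perp$. The map $Z_n\mapsto(\xi_n,\eta_n)$ is a linear bijection. By C2, the pair has a nondegenerate centered normal limit on $\mathcal T\times\mathcal T^\perp$.

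Under O2, on this scale, $\psi_y=O(n^{-1})$, and $\psi_{xy}$ and $\psi_{yy}$ are $O(n^{-1/2})$. All three vanish in the constant rank case. Under O1 and O2, either alternative in the theorem therefore gives

$$\frac{\sqrt n\,\Psi_y}{\lambda_n}=P_{yx}(0)\xi+P_{yy}(0)\zeta+\omega_n+o_p(1),\qquad\frac{\Psi_{yy}}{\lambda_n}=P_{yy}(0)+o_p(1), \tag{12}$$

and $\Psi_{xy}=O_p(\lambda_n)$, where $\omega_n=\sqrt nP_{n,y}(0)=O_p(1)$.

*Sufficiency and part (c).* Under O1–O3, the normalized gradient in (11) and (12) is an affine function of $(\xi,\zeta)$ plus a locally uniform $o_p(1)$ term. Its linear part is block triangular and invertible. By Brouwer's theorem, the gradient has a zero within $o_p(1)$ of the zero of the affine function, which is $O_p(1)$.

The Hessian there is positive definite. Indeed, its diagonal blocks are positive definite of orders $n$ and $\lambda_n$, and $\Psi_{xy}=o_p(\sqrt{n\lambda_n})$. Also $R=O_p(\sqrt n)=o_p(m_n)$ at this point. By (9) and continuity, it is a strict local minimizer among all layer sequences.

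Up to $o_p(1)$, its rescaled coordinates are linear in $(Z_n,\omega_n)$, and $\omega_n$ is absent if $\mathcal W=\{0\}$. The delta method gives (c).

*Part (b).* Suppose that the oracle property holds. At the minimizer, $(\xi,\zeta)=O_p(1)$, both gradients vanish, and $\Psi_{yy}$ is positive semidefinite. By (11), $\xi=\xi_n+o_p(1)$ and $R/\sqrt n=-\eta_n+o_p(1)$.

The term $\psi_y^*R$ is $O_p(1)$, and it is zero in the constant rank case. Dividing $\Psi_y=0$ by $\lambda_n$ gives $P_y(0)=0$, which is O1.

Fix $y_0\in\mathcal W$. By (10),

$$0\le n^{-1/2}\Psi_{yy}[y_0,y_0]=-\langle\eta_n,\psi_{yy}(0)[y_0,y_0]\rangle+o_p(1).$$

A nonnegative centered normal variable is zero, so $\psi_{yy}(0)=0$. By O1, $\lambda_nP_{n,y}=O_p(\lambda_n/\sqrt n)=o_p(1)$. Hence

$$0=\Psi_y[y_0]=-\langle\eta_n,\psi_{xy}(0)[\xi_n,y_0]\rangle+o_p(1).$$

This bilinear form vanishes almost surely under a nondegenerate normal law, so it vanishes identically. This proves O2. Now (12) gives $h\ge0$.

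*Necessity of O3.* Suppose further that $h(y_0)=0$ for some nonzero $y_0=(A,B)\in\mathcal W$. Since $h\ge0$, we have $P_{yy}(0)y_0=0$. By (12), every initial estimator with the oracle property satisfies

$$\omega_n[y_0]=-P_{yx}(0)[y_0,\xi_n]+o_p(1). \tag{13}$$

The leading term on the right does not depend on the initial estimator.

Choose $k$ with $a_k\ne0$, and note that $a_k^\top u_k=\Omega_{kk}=0$. Put $c_i=\mathrm{sgn}(u_{ik})|u_{ik}|^\gamma a_{ik}$. Multiplying row $i$ of $S_k$ by $1+\epsilon c_i$, for each $i$, changes $g(y_0)$ by

$$\epsilon\,\ell_kd_k^{-\gamma}\|a_k\|^2\sum_{j\in\mathcal B_k}|v_{jk}|^{1-\gamma}. \tag{14}$$

Now multiply row $i$ of $\tilde C_k$ by $(1+c_i/\sqrt n)^{-1/\gamma}$. The new initial estimator is admissible. By (14), $\omega_n[y_0]$ changes by a positive constant plus $o_p(1)$. Thus (13) cannot hold for both initial estimators, which proves (a). ∎

**Proof of Corollary 3.2.1.** If a requirement in (a) fails, the proof of Theorem 3.1.1 gives a nonzero solution of (3) supported on $\mathcal I\times\mathcal J$, with $\mathcal I$ and $\mathcal J$ disjoint. For each $k$, one of $a_k$ and $b_k$ is then zero. So $h=0$ in this direction, contrary to O3.

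For $r^*=2$, the equations (3) for $\Omega_{12}$ and $\Omega_{21}$ decouple. They allow $\Omega_{kl}\ne0$ exactly when $\mathcal A_k\subseteq\mathcal A_l$ and $\mathcal B_l\subseteq\mathcal B_k$. With (a), this gives (b).

For (c), the preceding proofs of sufficiency and of the necessity of O1 apply unchanged to rescaled weights. If $\mathcal W\ne\{0\}$, (14) gives a rescaling that violates O1.

Finally, (3) has $r^*(r^*-1)$ unknowns, so $\mathcal W=\{0\}$ needs at least that many internal zeros. To attain this number, let $V$ be an $r^*\times r^*$ orthogonal matrix with no zero entries, and take $U=2^{-1/2}(I,V^\top)^\top$. ∎

**Proof of Theorem 3.2.2.** Let $\Delta=\sum_k\hat L_k-C$, and let $\mathrm{Pe}$ denote the penalty in (2). Comparison with the true layers gives

$$\tfrac n2\langle\Delta,\Gamma_n\Delta\rangle-\sqrt n\langle Z_n,\Delta\rangle+\mathrm{Pe}(\hat L)\le O_p(\lambda_n).$$

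Hence $n\|\Delta\|_F^2+\mathrm{Pe}(\hat L)=O_p(1+\lambda_n)$. It follows that $\Delta\to_p0$ and $e(\hat L)=O_p\{(1+\lambda_n)/m_n\}$. By (8),

$$\|R(\hat L^\circ)\|_\infty=O_p\Big\{\sqrt{n(1+\lambda_n)}+\frac{n(1+\lambda_n)}{m_n}\Big\}=o_p(m_n).$$

Now (9) forces $e(\hat L)=0$. At most $r^*$ layers are nonzero, and their sum has rank at least $r^*$ because it is close to $C$. This proves (a).

Uniformly over sequences with $e(L)=0$, we have $\mathrm{Pe}(L)=\lambda_n\{1+o_p(1)\}P(L)$. No fit improves on the squared error at $C$ by more than $O_p(1)$. If $\lambda_n\to\infty$, comparison with a member of $\mathcal F_0$ therefore gives $P(\hat L)\le\min_{\mathcal F}P+o_p(1)$. The sublevel sets of $P$ on $\{e=0\}$ are compact and $\Delta\to_p0$, so (b) follows. ∎

**Proof of Theorem 3.3.1.** Fix $c$, and suppose that the current layers are within $c/\sqrt n$ of the true ones. All bounds below are uniform over this ball.

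The update of layer $k$ is a one-layer instance of (2), with coefficient matrix $C_k$ and with $Z_n$ replaced by

$$Z_n-\sqrt n\,\Gamma_n\sum_{l\ne k}(L_l-C_l)=O_p(1).$$

The proof of Theorem 3.2.2(a) uses only this bound on the noise. So the update vanishes outside $\mathcal A_k\times\mathcal B_k$. On the remaining entries the penalty has Lipschitz constant $O_p(\lambda_n)$, and comparison with $C_k$ gives an error of $O_p(n^{-1/2})$. The same comparison applies to the rescaling step, since $C_1,\dots,C_{r^*}$ are linearly independent. This proves (a).

For (b), let $H=J^*\Gamma_nJ$, and regard $g$ as a vector in $\Theta$. On the ball,

$$n^{-1}\nabla_\theta Q_n(L(\theta))=\rho(\theta)+O_p(n^{-1}),\qquad\rho(\theta)=H\theta-n^{-1/2}J^*Z_n+n^{-1}\lambda_ng.$$

Let $\mathcal D=\sum_kJ_k^*\Gamma_nJ_k$, which is positive definite. Let $\Theta_1=\{(U\Lambda,0):\Lambda\text{ diagonal}\}$ be the space of rescaling directions. Let $\mathcal N$ be the inverse of the compression of $H$ to $\Theta_1$, extended by zero on $\Theta_1^\perp$.

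By their first-order conditions, the two steps of a sweep subtract $\mathcal D^{-1}\rho$ and $\mathcal N\rho$ from the current point, up to $O_p(n^{-1})$. Hence

$$\theta^{[t+1]}=\theta^{[t]}-\mathcal M\rho(\theta^{[t]})+O_p(n^{-1}),\qquad\mathcal M=\mathcal D^{-1}+\mathcal N(I-H\mathcal D^{-1}). \tag{15}$$

The operator $\mathcal E=I-\mathcal MH=(I-\mathcal NH)(I-\mathcal D^{-1}H)$ fixes $\mathcal W$ pointwise. On $\Theta/\mathcal W\cong\mathcal T$ it induces the operator in C4, with $\Gamma_n$ in place of $\Gamma$. So $\mathcal E^t$ converges geometrically, uniformly for $\Gamma_n$ near $\Gamma$. Its limit $\mathcal E^\infty$ is the projection onto $\mathcal W$ along the range of $\mathcal MH$, and depends continuously on $\Gamma_n$.

Let $\bar\theta_n\perp\mathcal W$ solve $H\bar\theta_n=J^*Z_n$. While the iterates remain in the ball, (15) gives

$$\sqrt n\,\theta^{[t]}=\bar\theta_n+\mathcal E^{t-1}(\sqrt n\,\theta^{[1]}-\bar\theta_n)-\frac{\lambda_n}{\sqrt n}\sum_{j=0}^{t-2}\mathcal E^j\mathcal Mg+O_p(t/\sqrt n).$$

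For $t\le t_n$, the explicit terms are $O_p(1)$ with bounds that do not involve $c$. The remainder is $o_p(1)$ for each $c$. By induction, the iterates remain in the ball with limiting probability arbitrarily close to one when $c$ is large.

The expansion in (b) follows with

$$\nu_n=\bar\theta_n+\mathcal E^\infty(\sqrt n\,\theta^{[1]}-\bar\theta_n),\qquad\delta=\mathcal E^\infty\mathcal Mg\ \text{ evaluated at }\Gamma.$$

For the least squares start, the sum of the initial layers and each of the first $r^*$ layers are asymptotically linear in $Z_n$. The same then holds for $\sqrt n\,\theta^{[1]}$ and $\nu_n$.

It remains to decide when $\delta=0$. Suppose that $\mathcal Mz=0$. Then $w=\mathcal D^{-1}z$ lies in $\Theta_1$, so $\mathcal NHw=w$ and hence $\mathcal Nz=0$. Thus $z\perp\Theta_1$ and $\langle\mathcal Dw,w\rangle=0$, which gives $z=0$. So $\mathcal M$ is injective, and $\delta=0$ exactly when $g$ lies in the range of $H$. That range is $\mathcal W^\perp$, so this is O1. ∎

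**Proof of Theorem 3.4.1.** Comparison with the true layers now gives

$$n\|\Delta\|_F^2+\mathrm{Pe}(\hat L)+\mu_n\|\Xi(\hat L)\|^2=O_p(1+\lambda_n).$$

Thus $\Delta\to_p0$ and $\Xi(\hat L)\to_p0$. Expanding $\|\sum_k\hat L_k\|_F^2$ shows that the layers are $O_p(1)$.

As before, $e=e(\hat L)=O_p\{(1+\lambda_n)/m_n\}$ and $\|R(\hat L^\circ)\|_\infty=o_p(m_n)$. Since $\Xi$ is Lipschitz on bounded sets, truncation increases the added term in (5) by at most

$$O_p\{\mu_n\|\Xi(\hat L)\|+\mu_ne\}\,e=O_p\Big\{\sqrt{\mu_n(1+\lambda_n)}+\frac{\mu_n(1+\lambda_n)}{m_n}\Big\}e=o_p(m_n)\,e.$$

So (9) again forces $e=0$.

Any $r^*$ layers with sum $C$ and $\Xi=0$ form an SVD. Since the singular values are distinct, compactness shows that $\hat L$ approaches the set of permutations of the true layers. A permutation compatible with $e=0$ gives an inclusion of supports at each position, and going around its cycles turns these inclusions into equalities. After relabeling, $\hat L=L(\hat\theta)$ with $\hat\theta\to_p0$, so the supports are correct. The correspondingly relabeled penalty still has Lipschitz constant $O_p(\lambda_n)$ near $\theta=0$.

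On $\mathcal W$, the equations (6) read

$$\frac{\Omega_{lk}}{d_k}+\frac{\Omega_{kl}}{d_l}=0,\qquad\frac{\Omega_{kl}}{d_k}+\frac{\Omega_{lk}}{d_l}=0.$$

As $d_k\ne d_l$, we get $\mathcal W\cap\Theta_0=\{0\}$. Hence $\|\Phi(\theta)\|_F+\|\Xi(L(\theta))\|\ge c\|\theta\|$ near $0$, for some $c>0$. Comparison with $\theta=0$ gives

$$n\|\Phi(\hat\theta)\|_F^2+\mu_n\|\Xi(\hat L)\|^2\le O_p(\sqrt n)\|\hat\theta\|.$$

It follows that $\hat\theta=O_p(n^{-1/2})$ and $\Xi(\hat L)=O_p(\mu_n^{-1/2})=o_p(n^{-1/2})$. So $\sqrt n\,\hat\theta$ is within $o_p(1)$ of $\Theta_0$.

Let $\vartheta_n$ minimize $f_n(\theta)=\frac12\langle J\theta,\Gamma J\theta\rangle-\langle Z_n,J\theta\rangle$ over $\Theta_0$. This function is strongly convex on $\Theta_0$, and $\vartheta_n$ is a fixed linear function of $Z_n$. At $\vartheta_n/\sqrt n$, the added term in (5) is $O_p(\mu_n/n^2)=o_p(1)$. Global optimality therefore gives $f_n(\sqrt n\,\hat\theta)\le f_n(\vartheta_n)+o_p(1)$. Strong convexity yields $\sqrt n\,\hat\theta=\vartheta_n+o_p(1)$, and C2 completes the proof. ∎
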